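\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\N}{\mathrm{N}}

\begin{document}
\title{Noise-Free Half-Duplex Line Networks with a Second Source at the First or Last Relay:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lutz, Kramer and Hausl stated the capacity regions of noise-free half-duplex line networks with finite alphabets in which the first node and either the first or the last relay send independent messages to the sink. We treat both cases with one code and two elementary lemmas. The first-relay theorem is proved as stated, without timing codes, erasure codes or the cut-set theorem. The last-relay theorem is false as printed, and we give a four-node counterexample. We prove that it becomes true when one entropy is also conditioned on the auxiliary random variable.
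\end{abstract}

\section{Introduction}
A half-duplex relay hears its neighbor only while it is silent. If its silent slots depend on the data, their positions carry information, and the relay can outperform a fixed schedule~\cite{Kra04}. Lutz, Hausl and K\"otter~\cite{LHK12} built a timing code on this principle for noise-free cascades. The code attains the capacity for one source, and part of the cut-set boundary when relays have messages of their own.

Lutz, Kramer and Hausl~\cite{LKH10} then gave complete regions for two placements of a second source, with a separate method for each. For the first relay, they combine the timing code and its asymptotic enumeration from~\cite{LHK12} with a capacity-achieving erasure code. The converse comes from the cut-set theorem and the reduction of cuts in~\cite{LHK12}. For the last relay, they use superposition coding with joint typicality, and three chains of inequalities for the converse.

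In this paper, both cases are reduced to one observation. Every bound has the form $R\le H(Y|Z)$, where $Y$ is what a single node hears and $Z$ is side information at that node. Such a bound is sufficient because a wrong codeword reproduces the received word with probability about $2^{-nH(Y|Z)}$ (Lemma~\ref{lem:match}). It is necessary because the sink learns about upstream messages only through that node (Lemma~\ref{lem:chain}). Neither argument needs to know whether a sender can predict the silent slots of its receiver. The timing code and the erasure code are therefore replaced by the same estimate, and there are no patterns to count, cuts to compare or typical sets to define.

This proves \cite[Th.~1]{LKH10} in full. The second theorem of~\cite{LKH10} cannot be proved as printed, since its region can contain rate pairs that are not achievable (Example~\ref{ex}). We prove a corrected statement, which implies the printed converse. Statement and equation numbers of~\cite{LKH10} refer to the arXiv version.

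The individual tools are known. Our code is a form of block Markov superposition coding~\cite{CEG79,XK05}, which \cite{LKH10} uses for the last relay. Decoding by exact agreement is customary in deterministic networks~\cite{ADT11}. From~\cite{LKH10} we keep the idea that node~$0$ ignores the schedule of node~$1$, the reduction to Markov inputs, and the auxiliary variable of the converse. Its Markov property is the rectangle property of communication protocols~\cite{KN97}, and conditioning like that in our correction occurs for cribbing encoders~\cite{PA11}. Half-duplex line networks were revisited in~\cite{Lut14,Kra15}. We did not have access to the text of these two works and cannot exclude that they contain the correction.

\section{Network Model}
We use the model of~\cite{LKH10}. The nodes are $0,\dots,m$ with $m\ge2$, and node~$m$ is the sink. Node $i<m$ sends symbols $X_i$ from a finite alphabet $\mathcal X_i$ that contains the idle symbol $\N$. We put $X_m=\N$. Node $i\ge1$ receives
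\begin{equation}
Y_i=g(X_{i-1},X_i):=
\begin{cases}
X_{i-1}, & X_i=\N,\\
X_i, & X_i\ne\N.
\end{cases}
\end{equation}
In particular, $Y_m=X_{m-1}$ and $H(Y_m|X_m)=H(Y_m)$.

Node~$0$ and one relay $k\in\{1,m-1\}$ hold independent uniform messages $W_0$ and $W_k$. In a code of length $n$, node~$i$ sends $X_{it}=f_{it}(W_i,Y_i^{t-1})$ at time $t$, where $Y_i^{t-1}=(Y_{i1},\dots,Y_{i,t-1})$. The first argument is absent if node~$i$ has no message, and the second is absent if $i=0$. The sink estimates both messages from $Y_m^n$.

A pair $(R_0,R_k)\ge0$ is achievable if it is the limit of the rates of codes whose lengths grow and whose average error probabilities vanish. The capacity region $\mathcal C$ is the closure of the set of such pairs. By Fano's inequality, these codes satisfy
\begin{equation}
H(W_0,W_k|Y_m^n)=o(n).
\label{fano}
\end{equation}
Our converses use reliability only through (\ref{fano}), so they also hold for the bit error criterion used in~\cite{LKH10}.

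Logarithms are to base $2$. Underlined letters denote words of length $n$, on which functions such as $g$ act letter by letter. A word is \emph{drawn from $P_{X|Z}$ on $\ul z$} if its law is $\prod_tP_{X|Z}(\cdot|z_t)$. Conditional laws given symbols of probability zero are fixed arbitrarily.

\section{The First Relay Has a Message}
\label{sec:first}
The two lemmas below serve for both placements of the second source.

\begin{lemma}
\label{lem:match}
Let $X,Z$ take finitely many values, and let $Y=\phi(X,Z)$, $0\le R\le H(Y|Z)$ and $0<\theta<1$. Let $(\ul x,\ul z)$ consist of $n$ independent copies of $(X,Z)$. Consider fewer than $2^{n\theta R}$ random words $\ul x'$, each of which, given $(\ul x,\ul z)$, is drawn from $P_{X|Z}$ on $\ul z$. The probability that one of them satisfies $\phi(\ul x',\ul z)=\phi(\ul x,\ul z)$ tends to $0$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
If $R=0$, there are no words $\ul x'$. Otherwise choose $\rho$ with $\theta R<\rho<H(Y|Z)$. Given $(\ul x,\ul z)$, each $\ul x'$ reproduces $\ul y=\phi(\ul x,\ul z)$ with probability $\pi=\prod_tP_{Y|Z}(y_t|z_t)$. The probability in question is thus at most
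\[
\Pr\{\pi>2^{-n\rho}\}+2^{n(\theta R-\rho)}.
\]
Both terms vanish, the first by the law of large numbers for $-\frac1n\log\pi$.
\end{IEEEproof}

For a given code, let $T$ be uniform on $\{1,\dots,n\}$ and independent of the messages. In converse arguments we write $X_i=X_{iT}$ and $Y_i=Y_{iT}$.

\begin{lemma}
\label{lem:chain}
Consider codes that satisfy (\ref{fano}), and a node $i\ge1$. Let $S$ be a tuple of messages that includes all those originating at nodes $j\ge i$. Let $R$ be the total rate of the other messages. Then
\[
R\le H(Y_i|Z)+o(1)
\]
for every function $Z$ of $(T,S,Y_i^{T-1})$, in particular for $Z=X_i$.
\end{lemma}
\begin{IEEEproof}
From $(S,Y_i^n)$ one can run the encoders of nodes $i,\dots,m-1$ and obtain $Y_m^n$. By (\ref{fano}) and the chain rule,
\begin{align*}
nR-o(n)&\le H(Y_m^n|S)\le H(Y_i^n|S)\\
&=nH(Y_i|T,S,Y_i^{T-1})\le nH(Y_i|Z).
\end{align*}
The choice $Z=X_i$ is allowed by the form of the encoders.
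\end{IEEEproof}

\begin{theorem}[{\cite[Th.~1]{LKH10}}]
\label{th:first}
If nodes $0$ and $1$ are the sources, then
\begin{equation}
\mathcal C=\bigcup\left\{
\begin{array}{l}
R_0\le H(Y_1|X_1)\\
R_0+R_1\le H(Y_i|X_i),\ \ 2\le i\le m-1\\
R_0+R_1\le H(Y_m)
\end{array}\right\},
\label{reg1}
\end{equation}
where the union runs over the distributions
\begin{equation}
P_{X_0}P_{X_1}P_{X_2|X_1}\cdots P_{X_{m-1}|X_{m-2}}.
\label{law1}
\end{equation}
\end{theorem}
\begin{IEEEproof}
For achievability, fix a distribution (\ref{law1}), rates that satisfy its bounds, $0<\theta<1$ and $B\ge1$. Let each message $W_j$ consist of $B$ pieces with $\lfloor2^{n\theta R_j}\rfloor$ values each. Pieces with an index outside $1,\dots,B$ have a fixed, known value. We use $B+m-1$ blocks of length $n$.

In block $b$, node~$i$ has to pass on the \emph{packet} $v_i$, which consists of piece $b-i$ of each message originating at nodes $0,\dots,i$. If all earlier packets were decoded correctly, node~$i$ knows these pieces and their predecessors. A relay~$i$ therefore knows $v_i,\dots,v_{m-1}$.

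\emph{Coding:} Generate tables $F_0,\dots,F_{m-1}$ with independent entries. For each packet value $v$, the word $F_0(v)$ is i.i.d.\ with law $P_{X_0}$. For $i\ge1$, each $v$ and each word $\ul z$, draw $F_i(v,\ul z)$ from $P_{X_i|X_{i+1}}$ on $\ul z$. With $\ul x_m=(\N,\dots,\N)$, the words sent in a block are
\begin{equation}
\ul x_0=F_0(v_0),\quad \ul x_i=F_i(v_i,\ul x_{i+1}),\ \ 1\le i<m.
\label{code}
\end{equation}
Each relay finds its word by working backwards from the sink.

\emph{Decoding:} For each candidate value of $v_{i-1}$, node~$i$ computes the word $\ul x'$ that node $i-1$ would have sent. It selects the first candidate that \emph{matches}, meaning that $g(\ul x',\ul x_i)=\ul y_i$.

\emph{Achievable rates:} Fix the messages and a block, and evaluate (\ref{code}) on the true packets. Each table is read once, and a reversed Markov chain is Markov. Hence the true words form $n$ independent samples of (\ref{law1}).

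The entries of $F_{i-1}$ that belong to a wrong candidate are independent of the true words. Given the true words, the candidate's word $\ul x'$ is therefore drawn from $P_{X_{i-1}|X_i}$ on $\ul x_i$. This includes $i=1$, because $P_{X_0|X_1}=P_{X_0}$. Apply Lemma~\ref{lem:match} with $(X,Z)=(X_{i-1},X_i)$, taking $R=R_0$ for $i=1$ and $R=R_0+R_1$ for $i\ge2$. The number of nodes and blocks is fixed, so with probability tending to $1$ no wrong candidate matches anywhere. In that event all packets are decoded correctly, by induction on $b$.

Averaging over the messages gives fixed tables with vanishing error probability. The rates tend to $\theta R_jB/(B+m-1)$. Now let $\theta\to1$ and $B\to\infty$.

\emph{Converse:} Apply Lemma~\ref{lem:chain} with $Z=X_i$, taking $S=W_1$ for $i=1$ and $S$ empty for $i\ge2$. This gives the bounds in (\ref{reg1}) up to $o(1)$. Each bound depends only on the law of two consecutive inputs. We may thus replace $X_1,\dots,X_{m-1}$ by the Markov chain with the same laws of consecutive pairs. We may also take $X_0$ uniform and independent of this chain, since that choice gives equality in
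\begin{equation}
H(Y_1|X_1)\le P_{X_1}(\N)\log|\mathcal X_0|.
\label{firstlink}
\end{equation}
The distributions (\ref{law1}) form a compact set on which the entropies are continuous, so a limit point removes the $o(1)$.
\end{IEEEproof}

\section{The Last Relay Has a Message}
For $m=2$ the last relay is also the first, and Theorem~\ref{th:first} applies.

\begin{theorem}
\label{th:last}
If $m\ge3$ and nodes $0$ and $m-1$ are the sources, then
\begin{equation}
\mathcal C=\bigcup\left\{
\begin{array}{l}
R_0\le H(Y_i|X_i),\ \ 1\le i\le m-2\\
R_0\le H(Y_{m-1}|X_{m-1},U)\\
R_{m-1}\le H(Y_m|U)\\
R_0+R_{m-1}\le H(Y_m)
\end{array}\right\},
\label{reg2}
\end{equation}
where the union runs over finite-valued $U$ and the distributions
\begin{equation}
P_{X_0}P_{X_1}\Bigl(\prod_{i=2}^{m-2}P_{X_i|X_{i-1}}\Bigr)P_{U|X_{m-2}}P_{X_{m-1}|U}.
\label{law2}
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Th.~2]{LKH10}, the second bound reads $R_0\le H(Y_{m-1}|X_{m-1})$. The resulting region contains (\ref{reg2}), so it is a valid outer bound. The error is in the achievability estimate \cite[eq.~(18)]{LKH10} at node $m-1$. The competing codewords of node $m-2$ are generated on the same word $\ul u$ as the true one, so the exponent has to be conditioned on $U$. For $U=X_{m-2}$, for instance, they all coincide with the true codeword. The following example shows that no other code achieves the printed region either.
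\end{remark}

\begin{example}
\label{ex}
Let $m=3$, let all alphabets be $\{0,1,\N\}$, and put $r=\frac35\log3$. Take $(X_1,X_2)$ uniform on the five pairs that contain an $\N$, take $U=X_1$, and let $X_0$ be uniform and independent of them. Then
\[
H(Y_1|X_1)=H(Y_2|X_2)=H(Y_3|U)=r
\]
and $H(Y_3)=\log5-r$. The printed region therefore contains
\[
(R_0,R_2)=(r,\ \log5-2r)\approx(0.951,\ 0.420).
\]

Suppose this pair satisfies (\ref{reg2}) for some distribution (\ref{law2}), and put $p=P_{X_2}(\N)$. The second bound gives $r\le H(Y_2|X_2,U)\le p\log3$, so $p\ge\frac35$. The last bound gives $\log5-r\le h(p)+1-p$, where $h$ is the binary entropy function. The right side is strictly decreasing for $p\ge\frac13$ and equals the left side at $p=\frac35$. Hence $p=\frac35$ and $H(Y_2|X_2,U)=p\log3$.

Since $X_1$ and $X_2$ are independent given $U$, this equality makes $X_1$ uniform given any $u$ with $P_{UX_2}(u,\N)>0$. Thus $\Pr\{X_1\ne\N,X_2=\N\}=\frac25$. The first bound and (\ref{firstlink}) give $\Pr\{X_1\ne\N\}\le\frac25$, so the two relays never transmit together. For each such $u$, therefore,
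\[
0=\Pr\{X_1\ne\N,X_2\ne\N\,|\,u\}=\tfrac23\Pr\{X_2\ne\N\,|\,u\}.
\]
So $U$ determines whether $X_2=\N$, and the third bound gives $R_2\le H(X_2|U)\le\frac25$. But $\log5-2r>\frac25$, because $5^5>2^2\cdot3^6$. By Theorem~\ref{th:last}, the pair is not in $\mathcal C$.
\end{example}

\section{Proof of Theorem~\ref{th:last}}
\label{sec:proof}
The four lines of (\ref{reg2}) read $R\le H(Y_i|Z)$ with the following entries. The last column is used in the converse.
\[
\begin{array}{c|c|c|c|c}
\text{line}&i&R&Z&S\\ \hline
1&1,\dots,m-2&R_0&X_i&W_{m-1}\\
2&m-1&R_0&(X_{m-1},U)&W_{m-1}\\
3&m&R_{m-1}&U&W_0\\
4&m&R_0+R_{m-1}&\text{constant}&\text{empty}
\end{array}
\]

\subsection{Achievability}
Define the pieces, packets and decoders as in Section~\ref{sec:first}. Now $v_{m-1}=(a,c)$, where $a$ is a piece of $W_0$ and $c$ is a piece of $W_{m-1}$. Add a table of independent words $G(a)$, each i.i.d.\ with law $P_U$. Keep (\ref{code}) for $i<m-2$, and put
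\[
\ul u=G(a),\quad \ul x_i=F_i(v_i,\ul u),\ \ i\in\{m-2,m-1\}.
\]
For these two nodes the entries $F_i(v,\ul z)$ are drawn from $P_{X_i|U}$ on $\ul z$. Every relay knows $a$, and a relay $i\le m-2$ knows $v_i,\dots,v_{m-2}$. So each node can still compute its own word and the word of each candidate.

The true words form $n$ independent samples of (\ref{law2}). Given them, the word of a wrong candidate has the following law.
\begin{enumerate}
\item At node $i\le m-2$, it is drawn from $P_{X_{i-1}|X_i}$ on $\ul x_i$, as before.
\item At node $m-1$, it is drawn from $P_{X_{m-2}|U}$ on $\ul u$, and $P_{X_{m-2}|U}=P_{X_{m-2}|X_{m-1}U}$ by (\ref{law2}).
\item At the sink, for $(a,c')$ with $c'\ne c$, it is drawn from $P_{X_{m-1}|U}$ on $\ul u$.
\item At the sink, for $(a',c')$ with $a'\ne a$, it is i.i.d.\ with law $P_{X_{m-1}}$, because $G(a')$ is also independent of the true words.
\end{enumerate}
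In each case Lemma~\ref{lem:match} applies with $X=X_{i-1}$ and with $R,Z$ from the corresponding line. The union bound and the passage to the limit are those of Section~\ref{sec:first}.

\subsection{Converse}
Put $U=(T,X_{m-1}^{T-1},Y_{m-1}^{T-1})$. In every line, $Z$ is a function of $(T,S,Y_i^{T-1})$. For lines 1 and 2 this follows from the form of the encoders. For line 3, note that $Y_m^{T-1}=X_{m-1}^{T-1}$ and that $W_0$ determines $X_{m-2}^n$; together these give $Y_{m-1}^{T-1}$. Lemma~\ref{lem:chain} thus yields all bounds in (\ref{reg2}) up to $o(1)$.

The event $U=(t,x^{t-1},y^{t-1})$ occurs exactly when $T=t$ and, for all $s<t$,
\[
g(X_{m-2,s},x_s)=y_s,\qquad f_{m-1,s}(W_{m-1},y^{s-1})=x_s.
\]
The first condition involves only $W_0$, and the second only $W_{m-1}$. The messages therefore remain independent given this event. On it, $X_{m-2}$ is a function of $W_0$ and $X_{m-1}$ is a function of $W_{m-1}$. Hence $X_{m-2}-U-X_{m-1}$ is a Markov chain.

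Replace $X_1,\dots,X_{m-2},U,X_{m-1}$ by the Markov chain with the same laws of consecutive pairs. This preserves the law of the last three variables. Take $X_0$ uniform and independent, as in (\ref{firstlink}). The distribution now has the form (\ref{law2}), and no bound has decreased.

It remains to bound the alphabet of $U$. Vary $P_U$ while keeping the conditional law of the inputs given $U$ fixed. The bounds are determined by $P_{X_{m-2}}$, $P_{X_{m-1}}$, $H(Y_{m-1}|X_{m-1},U)$ and $H(Y_m|U)$. These amount to $d=|\mathcal X_{m-2}|+|\mathcal X_{m-1}|$ linear functions of $P_U$. By Carath\'eodory's theorem, a convex combination of points of $\mathbb R^d$ is a convex combination of at most $d+1$ of them. So $d+1$ values of $U$ suffice for every $n$, and compactness again removes the $o(1)$. \hfill$\blacksquare$

\section{Discussion}
Since the two cases share one proof, they can be combined. Suppose $m\ge3$ and nodes $0$, $1$ and $m-1$ all have independent messages. The capacity region is then (\ref{reg2}) with $R_0+R_1$ in place of $R_0$ in every bound except the one for $i=1$. Indeed, the lemmas and the definition of the packets do not depend on the number of messages. Section~\ref{sec:proof} applies with $(W_0,W_1)$ in the role of $W_0$ at the receiving nodes $i\ge2$, and with $S=(W_1,W_{m-1})$ at node~$1$.

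The simplification has one cost. The timing code used in~\cite{LKH10} for the first-relay case is explicit, whereas our tables are random. We also make no claim about a second source strictly between the first and the last relay. There the receiver of the relay source is itself half-duplex, and its schedule may depend on a message that the upstream nodes do not know.

\end{document}
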